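# Distributed Dynamic Programming with Communication Almost Linear in the Number of Features

Claude

*Autonomous unpublished manuscript*

**Abstract—** We study how many bits a network of processors must exchange to solve a discounted dynamic programming problem whose $n$ states are divided among them. The Bellman mapping is assumed to be a monotone, concave sup-norm contraction, as in any discounted Markovian decision problem, and the processors all know a $d$-dimensional approximation subspace. Let $H$ be the effective horizon, and let $\eta$ be the sup-norm distance of the optimal cost function from the subspace. We show that for every fixed $\zeta>0$, $d^{1+\zeta}\,\mathrm{polylog}(nH/\epsilon)$ bits per link suffice to compute, with probability 0.99, a cost function whose weighted average error is at most $2H\eta+\epsilon$. The number of controls and the density of the transitions are unrestricted. The best earlier bounds that we know are quadratic in $d$, or linear in $H$. We also show that the exponent of $d$ cannot be less than 1 in general, and that replacing $2H\eta$ by $H\eta/4$ can require order $n$ bits. The protocol uses shared randomness and unlimited local computation, and its existence is proved by a minimax argument.

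## I. INTRODUCTION

When the states of a dynamic programming (DP) problem are divided among processors, the cost of solving it may be dominated by communication. In the classical scheme [Ber82], each processor repeatedly applies the Bellman mapping at its own states and sends the results to the others. Bertsekas and Yu [BeY10] gave a policy iteration version that converges under arbitrary delays. They also noted (their Example 2.5) that exchanging entire cost functions may be impractical, and suggested exchanging compact representations instead. Their analysis concerns convergence. Here we ask how much communication a compact representation can save, and at what loss of accuracy.

Let $T$ be the Bellman mapping, $J^*$ its fixed point, $\alpha$ the discount factor, and $H=1/(1-\alpha)$. Suppose the processors have agreed on $d$ features, which span a subspace $S\subset\mathbb R^n$. Two approaches are available.

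The first is to iterate. Value iteration sends $n$ numbers per sweep, and aggregation reduces this to $d$ for architectures that preserve the contraction property [TsV96], [VeM23]. The number of sweeps is proportional to $H$.

The second is to solve the approximate linear program of Schweitzer and Seidmann [ScS85],

$$\text{maximize } w\cdot J\qquad\text{subject to } J\le TJ,\quad J\in S, \tag{1.1}$$

where $w$ is a probability distribution on the states. De Farias and Van Roy [DeV03] showed that if $S$ contains the constants, the $w$-average error of the solution is at most $2H\eta$, where

$$\eta=\min_{J\in S}\|J-J^*\|_\infty. \tag{1.2}$$

A cutting plane method solves (1.1) by announcing about $d$ violated constraints. This removes the linear dependence on $H$, but each constraint has $d$ coefficients, so about $d^2$ bits cross each link.

The communication complexity of convex optimization was first studied by Tsitsiklis and Luo [TsL87]. Vempala, Wang, and Woodruff [VWW20] analyzed cutting planes in this setting, and showed that order $d^2$ bits are necessary to solve general linear programs exactly. For well-conditioned programs on $M$ processors, Ghadiri et al. [GLP24] obtained a total of $\tilde O(Md^{1.5}+d^2)$ bits. The closest result to ours is by Blikstad et al. [BBE22], who solved *deterministic* Markovian decision problems (MDP) with polynomially bounded data, using $O(n\log^2 n)$ bits between two parties. Their method relies on each constraint having only two nonzero coefficients. Shihab [Shi26] studies the number of rounds with messages of unlimited size. Salgia and Chi [SaC24] study federated Q-learning, a different model in which all agents sample the same system.

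Our contributions are the following.

(a) *The accuracy guarantee of (1.1) can be attained with communication almost linear in $d$.* The dependence on $n$, $H$, and the tolerance is polylogarithmic, and the transitions may be dense. Taking $S=\mathbb R^n$, any discounted MDP with $H/\epsilon$ polynomial in $n$ can be solved to accuracy $\epsilon$ with $n^{1+o(1)}$ bits per link.

(b) *Both the communication and the accuracy are nearly optimal.* There are problems with $\eta=0$ for which every processor must exchange order $d$ bits. There are problems with $d=1$ for which an error of $H\eta/4$ requires order $n$ bits.

The obstacle to (a) is that a dense constraint has no short description. One can sample a few successor states, but the sampling error may be much larger than the violation being reported. We overcome this in two steps.

First, we show that the sampling error of *all* transition rows can be charged to a single potential $\psi$, once $O(\log n)$ directions are transmitted separately. The potential comes from a partition of Gaussian space into cells of equal measure. The processors test their constraints at a point displaced along $\psi$. Any violation they find then includes a margin that pays for the error in reporting it.

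Second, we show that these noisy reports locate a solution quickly. Here we use a Bayesian argument, based on a bound on how much a sequence of messages can change the distributions of linear functions of a $d$-dimensional vector.

Several tools are borrowed. These are partitions with prescribed measures [AHA98], maximum volume bases [AwK04], scaling by exponential variables [WoZ13], Maurey's sampling method [Pis81], and the log-determinant potential [APS11]. The combination of a minimax theorem [Yao77] with information bounds for a posterior follows the pattern of [RuV16] and [BDK15]. The idea that bounded entropy limits the variety of harmonic functions appears in [BDKY15]. To our knowledge, Props. 3.1 and 4.1 and their use here are new.

Section II gives the model and the main result. Sections III and IV develop the two steps above, and Section V gives the algorithm. Section VI contains the lower bounds.

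## II. THE DP MODEL AND THE MAIN RESULT

Cost functions on $X=\{1,\ldots,n\}$ are vectors in $\mathbb R^n$, and inequalities between them are componentwise. We write $\mathbf 1$ for the vector of ones and $|\cdot|_2$ for the standard Euclidean norm. Constants denoted by $c$, or hidden in $O(\cdot)$, are absolute.

**Assumption 2.1: (Bellman Mapping)** *The mapping $T:\mathbb R^n\mapsto\mathbb R^n$ is monotone, each of its components is concave, $\|T0\|_\infty\le1$, and for some $\alpha\in(0,1)$,*

$$\|TJ-TJ'\|_\infty\le\alpha\|J-J'\|_\infty,\qquad\forall\,J,J'.$$

Thus $T$ has a unique fixed point $J^*$, we have $\|J^*\|_\infty\le H$, and $J\le TJ$ implies $J\le J^*$.

**Example 2.1: (Discounted Markov and Semi-Markov Problems)** Let

$$(TJ)(x)=\min_{u\in U(x)}\Big\{g(x,u)+\sum_{y=1}^n m_{xy}(u)J(y)\Big\},$$

where $U(x)$ is a finite set of any size, $|g(x,u)|\le1$, $m_{xy}(u)\ge0$, and $\sum_y m_{xy}(u)\le\alpha$. Then Assumption 2.1 holds. An MDP corresponds to $m_{xy}(u)=\alpha p_{xy}(u)$. □

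Minimax problems are generally not concave, and are not covered.

**Assumption 2.2: (Communication)** *The set $X$ is partitioned into nonempty sets $X_1,\ldots,X_M$. Processor $i$ knows the components of $T$ at the states in $X_i$. All processors know $n$, $\alpha$, a subspace $S$ of dimension $d\ge1$, a probability distribution $w$ on $X$, and a tolerance $\epsilon\in(0,1]$. They share a random seed. They form a connected network with reliable links and arbitrary finite delays. Local computation is free, and all transmitted bits are counted, including addresses.*

**Proposition 2.1:** *Let Assumptions 2.1 and 2.2 hold, and let $L=\ln(16nH/\epsilon)$. For every integer $h\ge1$ there is a protocol that sends at most*

$$d^{\,1+1/h}\,L^{ch} \tag{2.1}$$

*bits over each link of a spanning tree, and none over the other links. With probability at least $0.99$, it ends with all processors knowing the same vector $J\le J^*$, and*

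$$\sum_{x\in X}w(x)\big(J^*(x)-J(x)\big)\le 2H\eta+\epsilon. \tag{2.2}$$

*The processors need not know the number $\eta$ of Eq. (1.2).*

The vector $J$ is determined by the messages and the seed, and need not lie in $S$. Optimizing over $h$ turns (2.1) into $d\,e^{O(\sqrt{\ln d\,\ln L})}L^{O(1)}$.

Suppose $J^*\in S$, as is always true for $S=\mathbb R^n$. Taking $w$ uniform and replacing $\epsilon$ by $\epsilon/(2nH)$ gives $\|J-J^*\|_\infty\le\epsilon/(2H)$, with a bound of the same form (2.1). In Example 2.1, the processors then obtain an $\epsilon$-optimal policy by minimizing locally in $TJ$.

We will work with linear inequalities of a special form. Adjoin a state $0$ at which all cost functions vanish. Let $e_1,\ldots,e_n$ be the coordinate vectors, and let $e_0=0$. A *row* is a vector

$$a=e_x-\sum_{y=0}^nP(y)e_y, \tag{2.3}$$

given together with the state $x\in\{0,\ldots,n\}$ and the probability distribution $P$ on $\{0,\ldots,n\}$. A *row inequality* has the form $a\cdot J\le g$.

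A concave function on $\mathbb R^n$ is the minimum of its supporting affine functions. Under Assumption 2.1, the supergradients of a component of $T$ are nonnegative and have sum at most $\alpha$. Hence $J(x)\le(TJ)(x)$ is a family of row inequalities known to the owner of $x$. The inequalities $\pm J(x)\le B$ and $w\cdot J\ge\tau$ are also row inequalities.

## III. SPARSE ENCODING OF TRANSITION ROWS

Let $r=\lceil4\ln(n+1)\rceil$. Our first lemma holds for an arbitrary inner product $\langle\cdot,\cdot\rangle$ on $\mathbb R^n$, with norm $|\cdot|$.

**Lemma 3.1:** *There exist $\phi\in\mathbb R^n$ and sets $\mathcal B_0,\ldots,\mathcal B_n$, each of at most $r$ states, with the following property. For all $x,y$ there is a vector $v_{xy}$ with*

$$e_y-e_x-v_{xy}\in\mathrm{span}\{e_z-e_x\mid z\in\mathcal B_x\},$$

*and every row (2.3) satisfies*

$$\frac1{2(r+1)}\sum_yP(y)|v_{xy}|+a\cdot\phi\le\sqrt{2\ln(n+1)}\;|a|. \tag{3.1}$$

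**Proof:** Let $G$ be a standard Gaussian vector for the given inner product. Consider the convex function of $\phi(0),\ldots,\phi(n)$

$$E\max_x\big\{\langle G,e_x\rangle-\phi(x)\big\}+\frac1{n+1}\sum_x\phi(x).$$

It is unchanged when a constant is added to $\phi$, and it is at least the average of $\phi$ minus its minimum. It therefore has a minimizer with $\phi(0)=0$. Let $C_x$ be the polyhedron of values of $G$ for which $x$ attains the maximum. Ties have probability zero, so differentiation gives $\Pr(G\in C_x)=1/(n+1)$ for every $x$.

Let $\bar G_x$ and $\Sigma_x$ be the mean and covariance of $G$ given $G\in C_x$. Let $\lambda_j>0$ be the eigenvalues of $\Sigma_x$. The conditional law has relative entropy $\ln(n+1)$ with respect to the law of $G$. Since a Gaussian maximizes entropy for a given covariance,

$$|\bar G_x|^2+\sum_j(\lambda_j-1-\ln\lambda_j)\le2\ln(n+1).$$

Hence $|\bar G_x|\le\sqrt{2\ln(n+1)}$, and at most $r$ eigenvalues are less than $1/4$. Let $W_x$ be the span of the corresponding eigenvectors.

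Fix $y\ne x$. Given $G\in C_x$, the variable $\phi(y)-\phi(x)-\langle G,e_y-e_x\rangle$ is nonnegative, with mean

$$D(x,y)=\phi(y)-\phi(x)-\langle\bar G_x,e_y-e_x\rangle>0.$$

Its density is log-concave, being a marginal of a log-concave density [Pre73]. A nonnegative variable with log-concave density has standard deviation at most its mean [BaP65]. Therefore

$$D(x,y)^2\ge\langle e_y-e_x,\Sigma_x(e_y-e_x)\rangle\ge\tfrac14\,\mathrm{dist}(e_y-e_x,W_x)^2.$$

Put $u_y=(e_y-e_x)/D(x,y)$, and let $\Pi$ be the orthogonal projection on $W_x$, so that $|u_y-\Pi u_y|\le2$. Among the vectors $\Pi u_y$, choose a basis of their span that has maximum volume, and let $\mathcal B_x$ be its index set. By Cramer's rule, $\Pi u_y=\sum_{z\in\mathcal B_x}\beta_z\Pi u_z$ with $|\beta_z|\le1$. Thus

$$v_{xy}=D(x,y)\Big(u_y-\sum_{z\in\mathcal B_x}\beta_zu_z\Big)$$

satisfies $|v_{xy}|\le2(r+1)D(x,y)$. Set $v_{xx}=0$ and $D(x,x)=0$. Equation (3.1) follows from the identity

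$$\sum_yP(y)D(x,y)+a\cdot\phi=\langle\bar G_x,a\rangle.$$

**Q.E.D.**

We need a version of this lemma for norms close to an $L^1$ norm. Let $1<p\le3/2$ and $p'=p/(p-1)$. For a finitely supported probability measure $\nu$ on $\mathbb R^n$, define the seminorm

$$\|b\|_\nu=\Big(\sum_\omega\nu(\omega)|b\cdot\omega|^p\Big)^{1/p}.$$

**Lemma 3.2:** *There is a random Euclidean seminorm $|\cdot|_*$, with countably many possible values, such that $E|b|_*\le8p'\|b\|_\nu$ for every $b$. Moreover, each of its values satisfies*

$$\|b\|_\nu\le2\lambda|b|_* \tag{3.2}$$

*for all $b$ with at most $r+2$ nonzero coordinates, where $\lambda=c\,(p'+\ln(n+1))^3$.*

**Proof:** Let $\mathcal E_\omega$ be independent exponential variables with mean 1. Let $\hat{\mathcal E}_\omega$ be $\mathcal E_\omega$ rounded down to an integer power of 2, and put

$$|b|_*^2=\sum_\omega\big(\nu(\omega)/\hat{\mathcal E}_\omega\big)^{2/p}(b\cdot\omega)^2.$$

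Fix $b$ with $\|b\|_\nu=1$. Write $\pi_\omega=\nu(\omega)|b\cdot\omega|^p$ and $V_\omega=\pi_\omega/\mathcal E_\omega$. Since $\Pr(V_\omega>u)\le\pi_\omega/u$, integration gives

$$E\sum_{V_\omega>1}V_\omega^{1/p}\le p',\qquad E\sum_{V_\omega\le1}V_\omega^{2/p}\le\frac2{2-p}\le4.$$

Allowing a factor 2 for the rounding, we obtain $E|b|_*\le2(p'+2)\le4p'$. Also, for $\lambda\ge1$,

$$\Pr(|b|_*<1/\lambda)\le\Pr\big(\max_\omega V_\omega<\lambda^{-p}\big)=e^{-\lambda^p}\le e^{-\lambda}. \tag{3.3}$$

Let $j=r+2$. The vectors in question lie in at most $n^j$ coordinate subspaces of dimension at most $j$. We work in each subspace modulo the null space of $\|\cdot\|_\nu$, on which $|\cdot|_*$ also vanishes. Each unit sphere has a $\zeta$-net with at most $(1+2/\zeta)^j$ points.

Apply Markov's inequality at all points of the $1/2$-nets. With probability at least $3/4$, we then have $|b|_*\le\Lambda\|b\|_\nu$ on all these subspaces, where $\Lambda=32p'(5n)^j$.

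Next apply (3.3) at all points of the nets with $\zeta=1/(2\lambda\Lambda)$. The failure probability is at most $n^j(1+4\lambda\Lambda)^je^{-\lambda}$, which is at most $1/4$ for the stated $\lambda$. When neither step fails, $|b|_*\ge1/\lambda-\Lambda\zeta=1/(2\lambda)$ on all the unit spheres.

Thus (3.2) holds with probability at least $1/2$. Conditioning on this event at most doubles $E|b|_*$. **Q.E.D.**

**Proposition 3.1:** *Let $\|b\|=\|b\|_\nu+|b|_Q$, where $|\cdot|_Q$ is any Euclidean norm, and let $K=c\,(p'+\ln(n+1))^6\ge1$ for a suitable $c$. There is a vector $\psi\in\mathbb R^n$, and for each row $a$ a number $\sigma(a)\ge0$, such that*

$$\sigma(a)+a\cdot\psi\le K\|a\|. \tag{3.4}$$

*Furthermore, for each row $a$ and integer $k\ge1$, there is a random vector $\hat a$ with at most $k+r+1$ nonzero coordinates such that*

$$E\hat a=a,\qquad\|\hat a-a\|\le2\sigma(a),\qquad\big(E\|\hat a-a\|^p\big)^{1/p}\le3\sigma(a)k^{-1/p'}. \tag{3.5}$$

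**Proof:** Define

$$\sigma(a)=\min_{|\mathcal B|\le r}\ \sum_yP(y)\,\mathrm{dist}\big(e_y-e_x,\ \mathrm{span}\{e_z-e_x\mid z\in\mathcal B\}\big),$$

with distances measured in $\|\cdot\|$. For each value of the seminorm of Lemma 3.2, apply Lemma 3.1 to the Euclidean norm $|b|=(|b|_*^2+|b|_Q^2)^{1/2}$. The vectors $v_{xy}$ have at most $r+2$ nonzero coordinates, so $\|v_{xy}\|\le(2\lambda+1)|v_{xy}|$. With $K_1=2(r+1)(2\lambda+1)$, Eq. (3.1) gives, for every row,

$$\sigma(a)+K_1\,a\cdot\phi\le K_1\sqrt{2\ln(n+1)}\;|a|.$$

We have $E|a|\le8p'\|a\|$. Applying the display to the rows $\pm e_x$ shows that $\phi$ is integrable. Taking expectations gives (3.4) with $\psi=K_1E\phi$.

Now let $\mathcal B$ attain the minimum defining $\sigma=\sigma(a)$, and let $v_y$ be the residuals of the best approximations. Then

$$a=a_0-\sum_yP(y)v_y,$$

where $a_0$ is supported on $\mathcal B\cup\{x\}$, and $v_y$ is supported on $\mathcal B\cup\{x,y\}$. If $\sigma=0$, take $\hat a=a$. Otherwise, let $V_1,\ldots,V_k$ be independent, each equal to $\sigma v_y/\|v_y\|$ with probability $P(y)\|v_y\|/\sigma$, and take

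$$\hat a=a_0-\frac1k\sum_iV_i.$$

The support bound and the first two relations in (3.5) are immediate.

For independent real variables $\xi_i$ with independent copies $\xi_i'$, symmetrization gives

$$E\Big|\sum_i(\xi_i-E\xi_i)\Big|^p\le E\Big(\sum_i(\xi_i-\xi_i')^2\Big)^{p/2}\le\sum_iE|\xi_i-\xi_i'|^p.$$

Using $\xi_i=V_i\cdot\omega$ and averaging over $\nu$, we obtain $(E\|\hat a-a\|_\nu^p)^{1/p}\le2\sigma k^{-1/p'}$. The Euclidean part contributes at most $\sigma k^{-1/2}\le\sigma k^{-1/p'}$. **Q.E.D.**

The vector $\psi$ depends only on the norm. It can therefore be computed by processors that know nothing about each other's rows.

## IV. A DECOUPLING INEQUALITY

Let $\xi$ be a random vector, and let $Y_1,\ldots,Y_N$ be random messages, all taking finitely many values. Let $\ell_t$ and $b_t$ be vectors determined by $Y_{\le t}=(Y_1,\ldots,Y_t)$. Define

$$A_t=A_0+\sum_{j\le t}\ell_j\ell_j^{\top},$$

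where $A_0$ is a fixed positive definite matrix. Let $\xi_t^\circ$ be drawn from the conditional law of $\xi$ given $Y_{<t}$, conditionally independently of $Y_t$.

The vector $b_t$ may be correlated with $\xi$ even given $Y_{<t}$. The next proposition shows that this has little cumulative effect if $b_t$ is short in the norm defined by $A_{t-1}^{-1}$.

**Proposition 4.1:** *There is an absolute constant $c_1\in(0,1]$ with the following property. Let $R\ge2$, $0<\gamma\le1/2$, and $\beta\le c_1\big(\gamma/\ln(R/\gamma)\big)^6$. Assume that, with probability one, $\xi^\top A_0\xi\le1$ and for all $t$,*

$$b_t^\top A_{t-1}^{-1}b_t\le\beta,\qquad|\ell_t\cdot\xi|,\ |b_t\cdot\xi|,\ |b_t\cdot\xi_t^\circ|\le R.$$

*Then for every 1-Lipschitz function $f$,*

$$\Big|\sum_{t=1}^N\big(Ef(b_t\cdot\xi)-Ef(b_t\cdot\xi_t^\circ)\big)\Big|\le\gamma V, \tag{4.1}$$

*where $V=N+\sum_tE\big[|\ell_t\cdot\xi|+|b_t\cdot\xi|+|b_t\cdot\xi_t^\circ|\big]$.*

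**Proof:** Let $\Lambda=\ln(R/\gamma)>1$. We prove the bound $80\gamma V$ under the assumption $\beta\le\gamma^6/(8\Lambda^5)$. Replacing $\gamma$ by $\gamma/80$ then gives the result. Define

$$F(u)=\sum_t\Pr(b_t\cdot\xi>u),\qquad F^\circ(u)=\sum_t\Pr(b_t\cdot\xi_t^\circ>u).$$

It suffices to show that

$$\int_0^R|F(u)-F^\circ(u)|\,du\le40\gamma V. \tag{4.2}$$

Indeed, the same bound then holds for $-b_t$, and (4.1) follows by integrating against the derivative of $f$.

Fix $u\in[\gamma,R]$, and let $\tau=u\Lambda^2/\gamma^2\ge2$. Given $\xi$ and all the messages, round each $\ell_j\cdot\xi$ to one of the two nearest multiples of $\tau$, independently and without bias. Call the result $U_j$, and put

$$\hat\xi_t=A_{t-1}^{-1}\sum_{j<t}U_j\ell_j.$$

We show that these coarse observations predict $b_t\cdot\xi$ well, and that they have little entropy.

For the first claim, write

$$b_t\cdot(\hat\xi_t-\xi)=\sum_{j<t}\big(b_t^\top A_{t-1}^{-1}\ell_j\big)(U_j-\ell_j\cdot\xi)-b_t^\top A_{t-1}^{-1}A_0\xi.$$

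The last term has magnitude at most $\sqrt\beta\le\gamma u/4$. The squares of the coefficients in the sum add to at most $\beta$. Hoeffding's inequality, conditionally on $\xi$ and $Y_{\le t}$, gives

$$\Pr\big(|b_t\cdot(\hat\xi_t-\xi)|>\gamma u/2\big)\le2\exp\Big(-\frac{\gamma^6}{8\Lambda^4\beta}\Big)\le\frac{2\gamma}R. \tag{4.3}$$

Extend $\xi_t^\circ$ to a pair $(\xi_t^\circ,U_{<t}^\circ)$ that has the conditional law of $(\xi,U_{<t})$ given $Y_{<t}$, and is conditionally independent of $Y_t$. Define $\hat\xi_t^\circ$ from $U^\circ_{<t}$. The same argument proves (4.3) for $\hat\xi_t^\circ-\xi_t^\circ$.

For the second claim, note that $\Pr(U_j\ne0)\le E|\ell_j\cdot\xi|/\tau$, and that $U_j$ has at most $2R$ possible nonzero values. Compare its law with the distribution that gives mass $1-1/\tau$ to zero and spreads the rest uniformly. This bounds the entropy of $U_j$ by

$$\frac2\tau+\frac{E|\ell_j\cdot\xi|}\tau\ln(2R\tau).$$

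Let $I_t$ be the conditional mutual information of $Y_t$ and $U_{<t}$ given $Y_{<t}$. By the chain rule, $\sum_tI_t$ is at most the entropy of $(U_1,\ldots,U_N)$. Since $\ln(2R\tau)\le5\Lambda$,

$$\sum_tI_t\le\frac{5\Lambda V}\tau=\frac{5\gamma^2V}{\Lambda u}. \tag{4.4}$$

Let $\pi_t$ and $\pi_t^\circ$ be the probabilities that $b_t\cdot\hat\xi_t$ and $b_t\cdot\hat\xi_t^\circ$, respectively, exceed $(1-\gamma/2)u$. The number $I_t$ is the relative entropy between the laws of $(Y_{\le t},U_{<t})$ and $(Y_{\le t},U_{<t}^\circ)$. Relative entropy dominates squared Hellinger distance, so $(\sqrt{\pi_t}-\sqrt{\pi_t^\circ})^2\le I_t$. Hence

$$\pi_t\le(1+\gamma)\pi_t^\circ+2I_t/\gamma,$$

and the same holds with $\pi_t$ and $\pi_t^\circ$ interchanged. Combining this with (4.3) and (4.4),

$$F(u)\le(1+\gamma)F^\circ\big((1-\gamma)u\big)+\frac{5\gamma N}R+\frac{10\gamma V}{\Lambda u}.$$

The function $(1+\gamma)F^\circ((1-\gamma)u)-F^\circ(u)$ is nonnegative, and its integral over $u>0$ is at most $4\gamma V$. Therefore the positive part of $F-F^\circ$ has integral at most $19\gamma V$ over $[\gamma,R]$. By symmetry, so does its negative part. The interval $[0,\gamma]$ contributes at most $\gamma N$, and (4.2) follows. **Q.E.D.**

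## V. THE DISTRIBUTED ALGORITHM

We first solve a feasibility problem in which discounting plays no role.

**Proposition 5.1:** *Let $B\ge1$, $\rho\in(0,1]$, and $L_0=\ln(16nB/\rho)$. Suppose that each processor holds an arbitrary family of row inequalities. For every integer $h\ge1$ there is a protocol, using at most $d^{1+1/h}L_0^{ch}$ bits per link of a spanning tree, such that:*

(a) *It either reports failure, or ends with all processors knowing a vector $q$ that satisfies $a\cdot q\le g+2\rho$ for all the inequalities.*

(b) *If some $Z\in S$ with $\|Z\|_\infty\le B$ satisfies all the inequalities, it reports failure with probability at most $1/5$.*

**Proof:** Part (a) is ensured by a final check, in which each processor tests $q$ against its own inequalities. We may assume $h\le L_0$, since $d^{1/h}$ is bounded by a constant beyond that point.

*Step 1: Reduction to a known distribution of instances.* Give one processor the additional inequalities $\pm J(x)\le B$, $x\in X$. Discard all inequalities with $g>2B+2$, and report failure if some $g<-2B$. Replace each remaining original pair $(P,g)$ by a pair $(\tilde P,\tilde g)$ from a fixed finite set, with

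$$\|P-\tilde P\|_1\le\frac{\rho}{4(B+1)},\qquad g+\frac\rho4\le\tilde g\le g+\frac\rho2.$$

A vector $Z$ as in (b) satisfies the new system. A vector that satisfies the new system within $\rho$ satisfies the original one within $2\rho$.

There are now finitely many instances. Keep those that have a solution $Z\in S$, and choose one such $Z$ for each. It suffices to show that for every distribution on these instances, some protocol within the communication bound finds a $\rho$-approximate solution with probability at least $4/5$. Fixing its random choices gives a deterministic protocol that does as well. Deterministic protocols have only finitely many possible sets of solved instances. The minimax theorem therefore gives a mixture of them that succeeds on every instance with probability at least $4/5$. The shared seed selects from this mixture.

From now on the instance, and hence $Z$, is random with a distribution known to all.

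*Step 2: The algorithm.* Let $p'=6h+7$ and $p=p'/(p'-1)$, and let $K=O(L_0^6)$ be the constant of Prop. 3.1. For an absolute constant $c_2$ to be chosen later, put

$$N=\big\lceil(dL_0^{c_2})^{1+1/h}\big\rceil,\qquad R=21N,\qquad\kappa=R^{p-1},\qquad k=\big\lceil(6\cdot10^4K)^{p'}\big\rceil,$$

$$\theta=\frac{10^{-4}}\kappa,\qquad\gamma=\frac\theta{70},\qquad\beta=c_1\Big(\frac\gamma{\ln(R/\gamma)}\Big)^6,\qquad\delta=\frac\beta{(402K)^2}.$$

Let the columns of $\Phi$ be an orthonormal basis of $S$, and let $\xi=(\Phi^\top Z,1)\in\mathbb R^{d+1}$. Put $A_0=I/(1+nB^2)$, so that $\xi^\top A_0\xi\le1$. At each time $t=1,\ldots,N$, the processors do the following.

(1) They compute the conditional law of $Z$ given the earlier broadcasts and the event $\xi^\top A_{t-1}\xi\le R^2$. If the conditioning has probability zero, they report failure. Let $\bar Z$ be the mean of this law, and let $\nu$ be the law of $Z-\bar Z$. For $b\in\mathbb R^n$, define

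$$\tilde b=(\Phi^\top b,\,-b\cdot\bar Z),\qquad\mathrm{lev}(b)=\tilde b^\top A_{t-1}^{-1}\tilde b,$$

so that $\tilde b\cdot\xi=b\cdot(Z-\bar Z)$. Define also

$$\|b\|=\|b\|_\nu+\big(\mathrm{lev}(b)/\delta+\rho^2|b|_2^2\big)^{1/2}. \tag{5.1}$$

(2) They obtain $\psi$ and $\sigma$ for this norm from Prop. 3.1, by a common rule, and set

$$q=\bar Z+(\theta/K)\psi.$$

A token traverses the tree in a fixed order, looking for an inequality with $a\cdot q>g+\rho$. If there is none, the algorithm stops with output $q$.

(3) Otherwise, the first processor holding such an inequality chooses one by a fixed rule, and sets

$$s=\|a\|+\frac{\sigma(a)}{100K},\qquad\bar a=a/s.$$

Here $a\ne0$, because $Z$ satisfies the inequality and $q$ does not. The processor draws two independent copies of $\hat a/s$ from Prop. 3.1. It rounds their nonzero coordinates, independently and without bias, to multiples of $\sqrt\delta/(600n(1+nB^2))$. It broadcasts the resulting vectors $\ell_t$ and $\ell_t'$.

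(4) All processors set $A_t=A_{t-1}+\tilde\ell_t\tilde\ell_t^\top$.

If the algorithm has not stopped after $N$ times, it reports failure. Each phase waits for the preceding one, so delays do not affect the outcome.

We have $\|e_x\|\le3(1+nB^2)/\sqrt\delta$, so rounding changes a vector by at most $0.005$ in norm. Given the instance and the past, Eq. (3.5) thus shows that $\ell_t$ and $\ell_t'$ are independent and identically distributed, with

$$E\ell_t=\bar a,\qquad\|\ell_t\|\le201K,\qquad\big(E\|\ell_t-\bar a\|^p\big)^{1/p}\le0.01. \tag{5.2}$$

In particular, $|\ell_t|_2\le201K/\rho$. A broadcast therefore consists of at most $2(k+r+1)$ indices and numbers, each of $O(L_0)$ bits. The total over $N$ times is within the claimed bound. It remains to bound the probability of failure.

*Step 3: Application of the decoupling inequality.* Say that $Z$ is *lost* at time $t$ if $\xi^\top A_t\xi>R^2$. For the analysis, we freeze the process once $Z$ is lost or the algorithm stops. A time is *active* if the process is not yet frozen and a broadcast is made. At inactive times we set $\ell_t=\ell_t'=0$.

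Let $Y_t$ consist of the broadcast at time $t$, if any, and the indicator that $Z$ is lost. The matrices $A_t$ are increasing. Hence, before freezing, the law computed in (1) is exactly the conditional law of $Z$ given $Y_{<t}$. Let $Z_t^\circ$ be a sample from that law, independent of $Y_t$ given $Y_{<t}$. At active times define

$$z_t=\bar a\cdot(Z-\bar Z),\qquad\hat z_t=\ell_t\cdot(Z-\bar Z),\qquad\Delta_t=(\ell_t-\ell_t')\cdot(Z-\bar Z).$$

Define $\hat z_t^\circ$ and $\Delta_t^\circ$ by replacing $Z$ with $Z_t^\circ$. All these variables are zero at inactive times.

By (5.1) and (5.2), both $\mathrm{lev}(\ell_t)$ and $\mathrm{lev}(\ell_t-\ell_t')$ are at most $\beta\le1$. At an active time, the vectors corresponding to $Z$ and $Z_t^\circ$ lie in the ellipsoid $\xi^\top A_{t-1}\xi\le R^2$. Thus $\hat z_t,\hat z_t^\circ,\Delta_t,\Delta_t^\circ$ are bounded by $R$ in magnitude. So is $z_t$, which is a conditional mean of $\hat z_t$.

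Proposition 4.1 therefore applies, with $\tilde\ell_t$ generating $A_t$, and with either $b_t=\tilde\ell_t$ or $b_t=\tilde\ell_t-\tilde\ell_t'$. By (5.2), $E|\hat z_t^\circ|\le1.01$ and $E|\Delta_t^\circ|\le0.02$. Taking $f(u)=|u|$ and $b_t=\tilde\ell_t$ gives

$$\sum_tE|\hat z_t|\le1.01N+\gamma\Big(2.01N+2\sum_tE|\hat z_t|\Big),$$

so $\sum_tE|\hat z_t|\le2N$. The other choice of $b_t$ then gives $\sum_tE|\Delta_t|\le N$. In both applications, therefore, $V\le7N$.

If $Z$ is ever lost, then $1+\sum_t\hat z_t^2>R^2$, and hence $\sum_t|\hat z_t|>20N$. By Markov's inequality,

$$\Pr(Z\text{ is ever lost})\le1/10. \tag{5.3}$$

*Step 4: The number of active times.* Let $N_a$ be the expected number of active times. We claim that $N_a<N/10$. Assume the contrary. For a sequence $u_t$ that vanishes at inactive times, write

$$\mathrm{av}(u)=\frac1{N_a}\sum_tEu_t,\qquad[u]_p=\big(\mathrm{av}(|u|^p)\big)^{1/p}.$$

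The right side of (4.1), divided by $N_a$, is at most $70\gamma=\theta$. Apply (4.1) with $f(u)=u$, noting that $E\hat z_t^\circ=0$ and $E\hat z_t=Ez_t$. This gives

$$\mathrm{av}(z)\ge-\theta. \tag{5.4}$$

Next apply it with the 1-Lipschitz function $f(u)=\min\{|u|,R\}^p/(p\kappa)$. Since $(p\kappa\theta)^{1/p}\le0.01$,

$$[\hat z^\circ]_p\le[\hat z]_p+0.01,\qquad[\Delta]_p\le[\Delta^\circ]_p+0.01. \tag{5.5}$$

We now use the displacement along $\psi$. At an active time, $a\cdot Z\le g<a\cdot q-\rho$. Equation (3.4) gives

$$a\cdot(Z-\bar Z)\le-\rho+\frac\theta K\,a\cdot\psi\le-\rho+\theta\|a\|-\frac\theta K\,\sigma(a).$$

Define

$$v_t=\frac1s\Big(\frac{\sigma(a)}{100K}+\rho|a|_2\Big)\ge0.$$

Since $\|a\|\le s$ and $100\theta|a|_2\le1$, we obtain

$$z_t\le\theta-100\,\theta v_t. \tag{5.6}$$

Equations (5.4) and (5.6) imply that

$$\mathrm{av}(v)\le0.02,\qquad\mathrm{av}(|z|)=2\,\mathrm{av}(\max\{z,0\})-\mathrm{av}(z)\le3\theta.$$

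As $|z_t|\le R$, it follows that $[z]_p\le(3\theta\kappa)^{1/p}\le0.01$.

By (5.2), $[\Delta^\circ]_p\le0.02$, so (5.5) gives $[\Delta]_p\le0.03$. The variable $\hat z_t-z_t$ is the mean of $\Delta_t$ over the independent copy $\ell_t'$. Jensen's inequality therefore gives $[\hat z-z]_p\le0.03$. Hence $[\hat z]_p\le0.04$, and by (5.5), $[\hat z^\circ]_p\le0.05$.

We have $E\big[|\hat z_t^\circ|^p\mid Y_{\le t}\big]=\|\ell_t\|_\nu^p$. Using Jensen's inequality again,

$$\mathrm{av}(\|\bar a\|_\nu)\le\mathrm{av}(\|\ell\|_\nu)\le0.05.$$

On the other hand, the definitions of $s$ and of the norm give

$$1\le\|\bar a\|_\nu+\big(\mathrm{lev}(\bar a)/\delta\big)^{1/2}+v_t.$$

The middle term must therefore have average at least $0.93$. By convexity,

$$\mathrm{av}(\mathrm{lev}(\ell))\ge\mathrm{av}(\mathrm{lev}(\bar a))\ge\delta/2.$$

Since $\det A_t=(1+\mathrm{lev}(\ell_t))\det A_{t-1}$ and $\mathrm{lev}(\ell_t)\le1$, we conclude that

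$$E\ln\frac{\det A_N}{\det A_0}\ge\frac{\delta N_a}4\ge\frac{\delta N}{40}. \tag{5.7}$$

However, $|\tilde\ell_t|_2^2\le(201K/\rho)^2(1+nB^2)$, and the matrices have order $d+1$. Thus the left side of (5.7) is $O(d(L_0+\ln N))$.

Our choices give $\kappa^6=(21N)^{1/(h+1)}$, $N^{h/(h+1)}\ge dL_0^{c_2}$, and $\ln N=O(c_2L_0)$. Consequently, for some absolute $c>0$,

$$\delta N\ge c\,\frac{dL_0^{c_2}}{L_0^{12}(c_2L_0)^6}.$$

As $L_0>2$, this contradicts (5.7) when $c_2$ is a sufficiently large absolute constant. The claim is proved.

The active times form an initial segment, so time $N$ is active with probability at most $N_a/N<1/10$. If it is not active and $Z$ is never lost, the algorithm has stopped with a $\rho$-approximate solution. In view of (5.3), this happens with probability at least $4/5$. **Q.E.D.**

**Proof of Prop. 2.1:** Add $\mathbf 1$ to $S$, which raises its dimension by at most one. Let $J_S$ attain the minimum in (1.2) for the original subspace, and note that $\eta\le H$. As in [DeV03], put

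$$Z=J_S-(1+\alpha)H\eta\,\mathbf 1.$$

The contraction property gives

$$TZ\ge J_S-(1+\alpha)\eta\,\mathbf 1-\alpha(1+\alpha)H\eta\,\mathbf 1=Z.$$

Hence $J^*-2H\eta\,\mathbf 1\le Z\le J^*$, and $\|Z\|_\infty\le3H^2$.

Apply Prop. 5.1 with $B=3H^2$ and $\rho=\epsilon/(5H)$ to the system

$$J\le TJ,\qquad w\cdot J\ge\tau.$$

The hypothesis of part (b) holds whenever $\tau\le w\cdot Z$. Start with $\tau=-B$, and then bisect $[-B,B]$ to width $\rho$, moving up after a success and down after a failure. Repeat each of these $O(L)$ tests $O(L)$ times, counting it as a success if any repetition succeeds. With probability at least $0.99$, no test with $\tau\le w\cdot Z$ fails.

In that event, the last successful test yields a vector $q$ with

$$q\le Tq+2\rho\,\mathbf 1,\qquad w\cdot q\ge w\cdot Z-3\rho.$$

The vector $J=q-2\rho H\mathbf 1$ satisfies $J\le TJ$, so $J\le J^*$. Moreover $w\cdot J\ge w\cdot J^*-2H\eta-5\rho H$, which is (2.2). Since $L_0=O(L)$, the communication is bounded by (2.1). **Q.E.D.**

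## VI. LOWER BOUNDS

We use two standard results on two-party communication with shared randomness. Computing the inner product modulo 2 of two independent uniform $j$-bit strings, with error probability at most $1/3$, requires $\Omega(j)$ bits [ChG88]. Deciding whether two subsets of a $j$-element set intersect, with the same error probability on every input, also requires $\Omega(j)$ bits [KaS92].

**Proposition 6.1:** *Consider problems of the form in Example 2.1, under Assumption 2.2.*

(a) *Let $2\le M\le d/2$, let $M$ divide $d$, and let $n\ge d$, $\alpha=1/2$, and $\epsilon=1/(8d^2)$. There are a partition, a subspace $S$, weights $w$, and a distribution of problems with $\eta=0$, for which the following holds. In any protocol with the guarantee of Prop. 2.1, every processor sends or receives $\Omega(d)$ bits in expectation. The expected total is $\Omega(Md)$.*

(b) *Let $M=2$, let $n$ be even, let $H\ge8$, and let $S$ consist of the constant vectors. For a suitable partition, any protocol that estimates $w\cdot J^*$ within $H\eta/4+1/8$, with probability at least $2/3$ on every problem, uses $\Omega(n)$ bits in the worst case.*

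**Proof:** (a) Give each processor $d/M$ of the first $d$ states, and call one of them its probe $x_i$. At each nonprobe state $y\le d$, let $(TJ)(y)=b_y$. At the probes, let

$$(TJ)(x_i)=\frac1{2d}\sum_y b'_{iy}J(y),$$

where the sum is over the nonprobe states $y\le d$ of the other processors. This sum has at least $d/4$ terms. All the $b_y$ and $b'_{iy}$ are independent uniform bits. At states $x>d$, let $(TJ)(x)=0$.

Let $S$ be spanned by $e_1,\ldots,e_d$, and let $w$ be uniform on the first $d$ states. Then $\eta=0$. The guarantee of Prop. 2.1 determines $J^*(x_i)$ within $1/(8d)$, so processor $i$ learns the integer $\sum_yb'_{iy}b_y$.

Regard processor $i$ as one party and the rest of the network as the other. Truncate their exchange at ten times its expected length, which adds at most $1/10$ to the error probability. The inner product bound shows that the expected length is $\Omega(d)$. Summing over $i$ counts each bit twice.

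(b) Processor 1 owns states $x_j$ and a set $\mathcal A_1$ of indices, and processor 2 owns states $y_j$ and a set $\mathcal A_2$, where $j=1,\ldots,n/2$. From any state one may move to any state at cost 1. In addition, one may move at no cost from $x_j$ to $y_j$ if $j\in\mathcal A_1$, and from $y_j$ to $x_j$ if $j\in\mathcal A_2$.

Every component of $J^*$ is at most $1+\alpha\min_xJ^*(x)$, so $\eta\le1/2$. If the two sets intersect, there is a cycle of zero cost, and $J^*\le\mathbf 1$. Otherwise no two consecutive moves are free, and every component of $J^*$ is at least $\alpha/(1-\alpha^2)\ge(H-1)/2$.

For $H\ge8$ we have $H\eta/4+1/8<(H-3)/4$. The estimate therefore decides whether the sets intersect. **Q.E.D.**

## VII. CONCLUDING REMARKS

For concave discounted models, we have shown that the communication needed to attain an error of order $H\eta$ is almost linear in the number of features. The number of states and the horizon enter only through logarithms, while a sufficiently small constant multiple of $H\eta$ can require communication proportional to the number of states. The saving over general linear programming comes from the probabilistic form (2.3) of the constraints, and does not require them to be sparse.

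The result concerns communication only. The minimax argument does not give an efficiently computable protocol. The algorithm tolerates arbitrary delays, but its broadcasts are sequential, unlike the concurrent updates of [BeY10]. We do not know whether the same bound can be attained with polynomial local computation, or whether the factor $d^{1/h}$ can be removed. That factor arises because we use an $L^p$ norm with $p>1$: sampling reduces errors in such a norm, whereas one-sided constraints directly control only the $L^1$ norm.
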